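# Predicting Bregman Iteration for Anisotropic Total Variation Denoising Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman iterative denoising solves a sequence of Rudin–Osher–Fatemi problems, adding each residual back to the data. For the anisotropic total variation on a pixel grid, each step takes polynomial time, and the iterates reach the input image after a finite number $K$ of steps. We prove that estimating $K$ is PSPACE-complete, even to within a factor $2^N$ for images with $N$ pixels. The grid has unit weights and the forward operator is the identity, so the whole computation is encoded in the gray values. We also construct images of bounded height in which one pixel darkens and brightens $2^{\Omega(N)}$ times. Both lower bounds extend to the inverse scale space flow, whose largest possible number of jumps is therefore $2^{\Theta(N)}$. These are worst-case results for rational gray values with polynomially many bits. High precision is necessary: with polynomially many integer gray levels, the flow has polynomially many jumps.

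**Key words.** Bregman iteration, total variation, inverse scale space, finite termination, computational complexity

**AMS subject classifications.** 68Q17, 68U10, 90C25

## 1. Introduction

Let $\Omega$ be a rectangular array of $N$ pixels, let $\mathcal E$ be the set of pairs of horizontally or vertically adjacent pixels, and let $f\in\mathbb R^\Omega$ be a nonconstant image. The anisotropic Rudin–Osher–Fatemi (ROF) model [27] is

$$\min_u\ \mu J(u)+\tfrac12\|u-f\|^2,\qquad J(u)=\sum_{ij\in\mathcal E}|u_i-u_j|, \tag{1.1}$$

where $\|\cdot\|$ is the Euclidean norm. The Bregman iteration of Osher et al. [23] starts from $f^0=u^0=0$ and sets

$$f^{k+1}=f+(f^k-u^k),\qquad u^{k+1}=\arg\min_u\ \mu J(u)+\tfrac12\|u-f^{k+1}\|^2. \tag{1.2}$$

Letting $\mu\to\infty$ with $k/\mu\to t$ gives the inverse scale space flow [4]

$$q'(t)=f-u(t),\qquad q(t)\in\partial J(u(t)),\qquad q(0)=0. \tag{1.3}$$

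Both reach $f$. We write $K(f,\mu)$ for the first $k\ge1$ with $u^k=f$, and $t^*(f)$ for the time from which $u(t)=f$.

Yin, Osher, Goldfarb, and Darbon [30] established finite termination of Bregman iteration for basis pursuit and for a wider class of regularizers. For an orthonormal basis and for a single constraint, they also wrote down the iterates and counted the steps. In those examples features return one after another, and the steps in between can be skipped by a formula. It is natural to ask for such a description of (1.2), the denoising problem for which the procedure was introduced. Can one tell how many steps it will take, or find its $k$th iterate, without running it?

We show that one cannot do so in polynomial time unless P = PSPACE. The following statements concern the functional $J$ in (1.1) and rational images written in binary.

1. Given $f$ and an integer $k$ in binary, it is PSPACE-complete to distinguish $K(f,1)\le k$ from $K(f,1)>2^Nk$. The same question for $t^*(f)$ is PSPACE-hard (Theorem 4.4).
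2. There are images with a bounded number of rows in which one pixel of $u^k$, and of $u(t)$, oscillates $2^{\Omega(N)}$ times (Theorem 4.5). The flow never has more than $4^N$ jumps (Theorem 5.1).

Multiplying $f$ and $\mu$ by the same constant rescales the iterates, so the choice $\mu=1$ is no restriction.

The difficulty is that there is no matrix to design. All pixels have the same weight, all edges have the same weight, and every interaction is local and symmetric. We use a background image to bring selected edges to the point of saturation, where they behave like ratchets. Two regions joined by a ratchet form a relay, which passes a pulse forward and then returns exactly to rest. A planar network of such relays evaluates a quantified Boolean formula.

Section 2 reviews earlier work. Section 3 gives the dual formulation and constructs the relay network. Section 4 draws the network in an image and proves the main theorems. Section 5 treats images with few gray levels and the continuous model, and section 6 concludes.

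## 2. Background

### 2.1. Exact methods

Problem (1.1) is a convex quadratic program and can be solved exactly in polynomial time [15]. Its network structure allows much faster algorithms based on minimum cuts [7, 12].

Several methods skip the stagnant parts of a Bregman trajectory. Osher, Mao, Dong, and Yin [24] introduced kicking for the linearized iteration. Burger, Möller, Benning, and Osher [5] computed the $\ell_1$ inverse scale space flow from one jump to the next, and Moeller and Burger [20] extended this to polyhedral regularizers. Langlois and Darbon [16] integrate a related dual flow exactly. These exact integration methods perform one step for each jump. The general bound on the number of jumps given by Pesme and Flammarion [25] for the $\ell_1$ flow is exponential.

For one-dimensional signals the flow (1.3) can be read off from the solutions of (1.1) [3]. In those solutions, neighboring samples never separate once they have merged as $\mu$ grows [9]. The flow then has fewer than $N$ jumps. Theorem 4.5 shows that this fails already on a strip of bounded height.

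### 2.2. Lower bounds

Exponential examples in the style of Klee and Minty [14] are known for the gravitational method of linear programming [22] and for the Lasso path [18]. Predicting the simplex method is PSPACE-complete for certain pivot rules [1, 8]. Online gradient descent can simulate polynomial-space computation [6], and reflected dynamics with a general reflection matrix can simulate counter machines [10].

These are the closest results known to us. We take from them the idea of treating an algorithm as a computer and the use of widely separated scales. Each of them designs the constraints or the data matrix for the purpose. In our setting the feasible polytope depends only on the dimensions of the image. The mechanical language below is in the tradition of Moreau's sweeping process [21].

## 3. Bregman iterations and ratchet networks

### 3.1. Formulations

An *edge field* assigns numbers $z_{ij}=-z_{ji}\in[-1,1]$ to the edges. Put $(\operatorname{div}z)_i=\sum_jz_{ij}$. Let $P$ be the set of all such divergences, and let $\Pi$ be the projection onto $P$. Since $\langle\operatorname{div}z,u\rangle=\sum_{ij\in\mathcal E}z_{ij}(u_i-u_j)$, the function $J$ is the support function of $P$, and

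$$\operatorname{div}z\in\partial J(u)\iff z_{ij}=\operatorname{sgn}(u_i-u_j)\ \text{ whenever }u_i\ne u_j. \tag{3.1}$$

Also, $q\in\partial J(u)$ if and only if $\Pi(q+u/\mu)=q$. With $q^k=(f^k-u^k)/\mu$, iteration (1.2) becomes

$$q^0=0,\qquad q^{k+1}=\Pi(q^k+f/\mu),\qquad f-u^{k+1}=\mu(q^{k+1}-q^k), \tag{3.2}$$

and $q^k\in\partial J(u^k)$. This is the usual dual proximal form of the method of multipliers [26, 30]. The map $q\mapsto\Pi(q+f/\mu)$ is nonexpansive, and its set of fixed points is $\partial J(f)$. By the exponential formula for maximal monotone operators [2],

$$q^{\lfloor\mu t\rfloor}\to q(t)\quad\text{as }\mu\to\infty,\text{ for every }t\ge0. \tag{3.3}$$

Let $\Delta(f)$ be the smallest nonzero value of $|f_i-f_j|$ over $ij\in\mathcal E$. The next lemma combines (3.1) with standard proximal point estimates [11].

**Lemma 3.1.** *If $\|f-u^k\|<\Delta(f)/2$, then $K(f,\mu)\le k+1$. Moreover, for every $k\ge0$,*

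$$K(f,\mu)\le k+3+\frac{4\mu\operatorname{dist}(q^k,\partial J(f))}{\Delta(f)}. \tag{3.4}$$

*Proof.* Under the first hypothesis, $u^k_i-u^k_j$ has the sign of $f_i-f_j$ on every edge where the latter is nonzero. By (3.1), $q^k\in\partial J(f)$, so $u^{k+1}=f$.

Let $G(q)=J(f)-\langle f,q\rangle$. This function is nonnegative on $P$ and vanishes on $\partial J(f)$. For $p\in P$, the projection inequality gives

$$\tfrac2\mu\big(G(q^{i+1})-G(p)\big)\le\|q^i-p\|^2-\|q^{i+1}-p\|^2-\|q^{i+1}-q^i\|^2 .$$

Taking $p=q^i$ gives $G(q^i)-G(q^{i+1})\ge\mu\|q^{i+1}-q^i\|^2$. Taking $p\in\partial J(f)$ and summing gives $G(q^{k+j})\le\mu d^2/(2j)$, where $d$ is the distance in (3.4). Hence $\|f-u^i\|\le\mu d/j$ for some $i\le k+2j$. Now choose $j=\lfloor2\mu d/\Delta(f)\rfloor+1$. ∎

### 3.2. Motivation

Suppose that two flat regions $i$ and $j$ meet along edges on which $z_{ij}$ is close to $1$. Then (3.1) forces $u_i\ge u_j$, with equality as long as $z_{ij}<1$. We regard gray values as speeds and the deficit $1-z_{ij}$ as a load. This leads to the following model.

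A *ratchet network* is a directed graph whose nodes have masses $\omega_i>0$ and drifts $\varphi_i$. A *motion* consists of piecewise constant speeds $v_i(t)$ and continuous, piecewise linear loads $s_{ij}(t)$ on the arcs such that, away from breakpoints,

$$\omega_i(v_i-\varphi_i)=\frac d{dt}\Big(\sum_{j}s_{ij}-\sum_ls_{li}\Big)\quad\text{at every node }i, \tag{3.5}$$

$$s_{ij}\ge0,\qquad v_i\ge v_j,\q\ s_{ij}(v_i-v_j)=0\quad\text{on every arc }(i,j). \tag{3.6}$$

Our motions divide the nodes into groups, each spanned by a tree of arcs and moving at its mass-weighted mean drift. Arcs between groups have zero load, and (3.5) determines the rates of the other loads.

Consider two unit masses $y$ and $x$ with drifts $\lambda+b$ and $\lambda-b$, joined by an arc $(y,x)$. Without load they move apart. With load they move together at speed $\lambda$ until the load has drained, and we call the pair *closed*.

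Now add a second pair $y',x'$ and an arc $(y',x)$, with both new drifts slightly below $\lambda$. While the first pair is closed, it lifts $y'$ and builds up a load on $(y',x)$. When it opens, $x$ falls away and part of this load passes to $(y',x')$. The second pair is then closed for a time proportional to the closed period of the first. Afterward all loads are zero, and the process can be repeated.

### 3.3. Circuits

A *token circuit* is an acyclic network of wires, each carrying a subset of $\{0,\dots,2^n-1\}$. It has one source, which emits $\{0\}$, and one output wire. Its elements are of four kinds:

- a *split*, which makes two copies of a set;
- a *union* of two disjoint sets;
- a *difference* $S\setminus S'$;
- a *delay* $S\mapsto S+L$ by an integer $L\ge1$, allowed only when distinct members of $S$ differ by more than $L$.

We use the PSPACE-complete problem [28] of evaluating

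$$\forall\xi_n\,\exists\xi_{n-1}\cdots\forall\xi_2\,\exists\xi_1\ \psi(\xi_1,\dots,\xi_n), \tag{3.7}$$

where $n$ is even and $\psi$ is in conjunctive normal form.

**Lemma 3.2.** *From (3.7) one can construct in polynomial time a planar token circuit whose output has one element if the formula is true and is empty otherwise.*

*Proof.* Identify an assignment with the integer $\sum_j\xi_j2^{j-1}$. Start from $\{0\}$ and, for $j=n,\dots,1$, replace the current set $S$ by

$$S,\qquad S+2^{j-1},\qquad\text{or}\qquad S\cup(S+2^{j-1}). \tag{3.8}$$

Before step $j$ the members of $S$ are congruent modulo $2^j$, so these operations are allowed. They produce any set obtained by prescribing some of the digits. In particular, they produce the set of all assignments and the set falsifying any given clause. Successive differences give the set $W_0$ of satisfying assignments.

Let $E_j$ be the set with $\xi_1=\dots=\xi_j=1$, and define

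$$W_j=(E_j\setminus W_{j-1})\setminus\big((W_{j-1}\setminus E_j)+2^{j-1}\big).$$

Inductively $W_{j-1}\subseteq E_{j-1}$. The delayed set therefore lies in one residue class modulo $2^j$, and the delay is allowed. A member of $E_j$ belongs to $W_j$ exactly when neither value of $\xi_j$ gives a member of $W_{j-1}$. Two consecutive steps thus apply $\forall\exists$, and $W_n\subseteq\{2^n-1\}$ is the required output.

To remove crossings, draw all wires downward and use the crossover made of three symmetric differences [19]. It sends adjacent wires $(S,S')$ to $(S\oplus X,X\oplus S')=(S',S)$, where $X=S\oplus S'$. Each symmetric difference is computed as

$$Y=S\setminus(S\setminus S'),\qquad S\oplus S'=(S\setminus Y)\cup(S'\setminus Y).$$

Starting from copies in the order $S,S,S,S',S'$, this computation combines only adjacent wires, so it is planar. ∎

We next turn a token circuit into a network of *relays*. Put one relay at the source (the *root*), one at each element, and one at the end of the output wire. Insert at least two more on each wire, so that the relays lie in layers $0,\dots,D$ and each connection leads to the next layer.

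The last inserted relay on the subtracted wire of a difference is called the *guard* of that difference. For every other connection $e\to g$, we call $e$ a *driver* of $g$ and $g$ a *follower* of $e$.

Each relay $g$ has a *width* $w_g$. It is $3$ for a guard, $10L+1$ for a delay, and $1$ otherwise. If the output set has at most one element, we also allow the output relay to have any positive integer width.

The intended *schedule* is as follows. The root is closed on $[0,1]$. When a driver of $g$ opens at time $t$, the relay $g$ is closed on $[t,t+w_g]$, unless its guard is closed at time $t$. By induction on layers, an inserted relay in layer $j$ on a wire carrying $S$ is closed exactly on the intervals

$$[10k+j,\ 10k+j+w_g],\qquad k\in S. \tag{3.9}$$

The same holds for the output relay.

Call $g$ *busy* from the time a driver closes until $w_g$ after that driver opens. The rules for unions and delays imply that distinct busy periods of a relay are at least $6$ apart.

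### 3.4. Simulation of the schedule

Fix an integer $m\ge16$, which will be the number of pixels in a region. Let $R$ be an integer bounding $m$, $D$, and all widths. Put $\eta=cR^{-4}$, where $c>0$ is a sufficiently small absolute rational constant. All constants in $O(\cdot)$ in this subsection are absolute.

Relay $g$ consists of two nodes $y_g,x_g$ and the arc $(y_g,x_g)$. For each driver or guard $e$ of $g$ we add the arc $(y_g,x_e)$. All masses are $1$, except that the root nodes $y_0,x_0$ have masses $1/m$ and $1-1/m$. The drifts are

$$\varphi(y_g)=\lambda_g+\frac{b_g}{\omega(y_g)},\qquad\varphi(x_g)=\lambda_g-\frac{b_g}{\omega(x_g)}.$$

For a relay in layer $j$ that is not a guard, take $\lambda_g=\eta^{j+1}$. For the guard $h$ of $g$, take

$$\lambda_h=\lambda_g-b_g. \tag{3.10}$$

Let $\nu_e\le1$ be the number of followers of $e$ divided by the total mass of $e$. Set $b_0=2/m$ and, if $e$ drives $g$,

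$$b_g=\frac{\lambda_e-\lambda_g}{1+2(1+\nu_e)r_g},\qquad r_g=\frac{w_g}{w_e}. \tag{3.11}$$

These definitions are not circular, because a guarded relay is never itself a guard. The two drivers of a union have equal parameters, so (3.11) is unambiguous. The two followers of a split also have equal parameters, and neither has a guard or a second driver. In layer $j$,

$$|\lambda_g|\le\eta^{j+1},\qquad\frac{\eta^j}{10R}\le b_g\le2\eta^j. \tag{3.12}$$

In particular, $\varphi(y_g)>0>\varphi(x_g)$ and $|\varphi|\le3$.

**Proposition 3.3.** *This network has a motion whose initial load is $2/m$ on $(y_0,x_0)$ and zero elsewhere, with the following properties.*

1. *Its closed periods agree with the schedule, with errors of at most $1/10$ in the endpoints.*
2. *The load on $(y_0,x_0)$ is nonincreasing, and all other loads are at most $8R\eta$.*
3. *All speeds satisfy $|v_i|\le3$. There are at most $B$ breakpoints, where $B$ is $2^{n+2}$ times the number of relays.*
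4. *At the node $y_g$ of the output relay, $\varphi-v$ equals $b_g$ while $g$ is closed. It is zero at times more than $1/5$ away from the scheduled busy periods of $g$. After all activity has ended, $v=\varphi$.*

*Proof.* We list the groups, compute the lifetime of each, and then check the arcs between groups. A node in no listed group moves at its own drift. In the three phases below, $e$ lies in layer $j-1$ and $g$ denotes a follower of $e$.

*Charging.* While $e$ is closed, $y_e$, $x_e$, and the nodes $y_g$ of its followers form a group. Each load on $(y_g,x_e)$ grows at the rate

$$\frac{\lambda_e-\lambda_g-b_g}{1+\nu_e}=2r_gb_g,$$

by (3.11). The speed of the group is $\lambda_e-O(\eta^j)$, and it is positive if $e$ has followers. The load on $(y_e,x_e)$ falls at the rate

$$b_e+O(\eta^j)=b_e(1+O(R\eta)). \tag{3.13}$$

The closed period ends when this load vanishes. Let $\tau$ be its duration. If $e$ has no followers, its speed is exactly $\lambda_e$, the rate is exactly $b_e$, and the following phases do not occur.

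*Transfer.* Next $y_e$ leaves the group, and $x_e$ forms a group with both nodes of each follower. If $g$ has a closed guard $h$, then $y_h$ and $x_h$ join this group as well. Put $\sigma=3$ in that case and $\sigma=1$ otherwise.

The total mass is at most $5$. By (3.12), the speed $\ell$ of the group satisfies

$$\ell\le-\frac{b_e}5+\eta^j,\qquad\rho:=\lambda_g-b_g-\ell\ge\frac{\eta^{j-1}}{100R}.$$

The load on $(y_g,x_g)$ grows at rate $\rho$. If the guard has joined, the load on $(y_g,x_h)$ grows at rate $2\rho$, by (3.10). The load on $(y_g,x_e)$ falls at rate $(1+\sigma)\rho+2b_g$. It vanishes after a time

$$\frac{2r_gb_g\tau}{(1+\sigma)\rho+2b_g}=O(R\eta)\,r_g\tau, \tag{3.14}$$

simultaneously for both followers if there are two. At that moment $x_e$ leaves the group, and

$$s_{y_gx_g}=\frac{2r_gb_g\tau}{1+\sigma}\,(1+O(R\eta)). \tag{3.15}$$

If $\sigma=1$, the relay $g$ now becomes closed. By (3.13) for $g$ and by (3.15), it stays closed for a time $r_g\tau(1+O(R\eta))$.

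*Blocking.* If $\sigma=3$, the nodes $y_g,x_g,y_h,x_h$ remain a group, with speed $\lambda_g-b_g/2$. The followers of $g$ are not involved, and $g$ does not count as closed.

The loads on $(y_g,x_g)$ and $(y_g,x_h)$ start in the ratio $1:2$ and fall at rates $b_g/2$ and $b_g$. They vanish together after a time $r_g\tau(1+O(R\eta))$, and $y_g,x_g$ then resume their own drifts.

Throughout transfer and blocking, subtracting the equations (3.5) for $y_h$ and $x_h$ shows that

$$s_{y_hx_h}=(\text{its value without this disturbance})-\tfrac12s_{y_gx_h}. \tag{3.16}$$

The disturbance therefore disappears completely and does not change the time at which $h$ opens.

*Timing.* These rules define the actual closed periods layer by layer. The root is closed for a time $1+O(R\eta)$, and every later closed period descends from that one through a unique chain of drivers. Its duration is therefore $w_g(1+O(R^2\eta))$. Adding the errors and the transfer times (3.14) over at most $R$ layers gives an error $O(R^4\eta)$ in each endpoint. This is below $1/10$ for small $c$.

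The separation of the busy periods now ensures that every relay is at rest when its driver closes. It also ensures that a guard carrying the relevant token is closed before the transfer begins and remains closed for at least $1/2$ after blocking ends. The first term in (3.16) is then at least $b_h/2\ge\eta^{j-1}/(20R)$, while the second is $O(\eta^j)$. Thus all loads are nonnegative. Apart from the root load, they are at most $2r_gb_g\tau\le8R\eta$.

*Arcs between groups.* Suppose first that $(y_g,x_g)$ joins different groups. Then $y_g$ is alone or is being charged, so its speed is positive. The node $x_g$ is alone or is transferring to its followers, so its speed is negative.

Next suppose that $(y_g,x_e)$ joins different groups, with $g$ in layer $j$, and that $g$ is not receiving a transfer. The speeds listed above give $v(y_g)\ge-2\eta^j$. This includes the case in which $g$ is a guard taking part in a transfer or in blocking.

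If $e$ is a closed guard, then $g$ is at rest or being charged, and $v(y_g)\ge\lambda_g+b_g>\lambda_e=v(x_e)$. Otherwise $e$ is neither closed nor transferring to its followers, since either state would put $x_e$ in the group of $y_g$. So $x_e$ is alone, is receiving a transfer, or is blocked. In each case

$$v(x_e)\le-\frac{\eta^{j-1}}{40R}<-2\eta^j.$$

Finally, suppose that $g$ is receiving a transfer. An arc from $y_g$ to another group then leads to the unused driver of a union or to an unused guard, and that relay is at rest. The drivers of unions and differences, and the guards, are each driven by a relay of width $1$ with a single follower. The denominator in (3.11) is therefore $4$ for such a driver and $10$ for a guard. Up to $O(\eta^j)$,

$$v(y_g)=-\frac{\eta^{j-1}}{12},\qquad v(x_{\rm unused})=-\frac{\eta^{j-1}}4\ \text{ or }\ -\frac{\eta^{j-1}}{10}.$$

This completes the verification of (3.6).

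Speeds are averages of drifts, and each busy period contributes at most four breakpoints. The remaining assertions follow from the list of groups. ∎

## 4. Complexity results

### 4.1. Drawing the network

Contract the root arc of a network built from a planar circuit. The resulting graph is planar and has maximum degree three. Such a graph has an orthogonal grid drawing of polynomial size, computable in polynomial time [29]. Below, a *loop* is an induced cycle of the pixel grid.

**Lemma 4.1.** *Suppose that the drawing fits in a $W\times W'$ box and has edges of length at most $E$. One can construct in polynomial time an array of $O(EW)\times O(EW')$ pixels with the following structure.*

1. *Each vertex is represented by a loop. The loops are disjoint and have a common length $m\ge16$. Let $H$ be their union.*
2. *Each arc is represented by five edges between the corresponding loops, called a contact. No other edges join different loops.*
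3. *There are labels $\chi_i\in\{-1,1\}$ off $H$, with $\chi=0$ on $H$, such that the following values have zero divergence at every pixel of $H$:*

$$z_{ij}=\begin{cases}0&\text{on loop edges},\\1&\text{on contact edges, in the direction of the arc},\\\operatorname{sgn}(\chi_i-\chi_j)&\text{if }\chi_i\ne\chi_j.\end{cases} \tag{4.1}$$

*Proof.* Magnify the drawing by a large constant multiple $s$ of $E$, and regard its lattice points as square cells. Cut each edge in the middle of a straight stretch. Every vertex now owns a tree of $O(sE)$ cells, and different trees meet only end to end at the cuts.

Beside each vertex there is a free square whose side is proportional to $s$. Attach there a zigzag tail, with empty rows between its turns, so that all trees have the same number $a$ of cells.

Replace each cell by $5\times5$ pixels and add a margin around the array. The loop of a tree consists of its pixels that have a horizontal, vertical, or diagonal neighbor outside that tree. The perimeter of the tree is $10a+10$, and it has four more convex than concave corners. Hence $m=10a+6$. Assertions 1 and 2 follow.

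A pixel of a contact has exactly one neighbor off $H$, and different contact pixels have different such neighbors. Label this neighbor $+1$ at the tail of the arc and $-1$ at its head.

Every other pixel of $H$ has two neighbors off $H$, which must receive opposite labels. A pixel off $H$ is adjacent to two pixels of $H$ only if it lies inside a bend of a loop. Bends are at least four steps apart. Thus at least one of the two neighbors is adjacent to no other pixel of $H$. Label the remaining shared pixels arbitrarily, and then use these unshared neighbors to meet the conditions. Any pixels still unlabeled receive $+1$. ∎

### 4.2. The background image

Call an edge *free* if its endpoints have the same nonzero label. Call an edge field *standard* if it satisfies (4.1), with no further condition on the free edges. Let $f^\circ$ be the vector of smallest norm among the divergences of standard fields. It is rational and computable in polynomial time [15], and it vanishes on $H$.

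**Lemma 4.2.** *Off $H$ we have $\chi_if^\circ_i\ge1/N$. Put $t_0=\lceil3+16N/\Delta(f^\circ)\rceil$. For every integer $\mu\ge1$, the dual iterate of index $\mu t_0$ for the image $f^\circ$ lies in $\partial J(f^\circ)$ and is the divergence of a standard field.*

*Proof.* Let $X$ be the set where $f^\circ$ is smallest among the pixels labeled $+1$. Minimality of the norm forces $z_{ij}=1$ on every free edge leaving $X$. The other edges leaving $X$ have $z_{ij}=1$ by (4.1). Therefore $\sum_Xf^\circ_i\ge1$, which gives the first assertion for label $+1$. The other label is symmetric.

Since $f^\circ\in P$, the dual iterates are $kf^\circ/\mu$ for $k\le\mu$. The iterate of index $\mu$ is thus the divergence of a standard field. We show that this property persists.

Given a standard $z$, choose a standard $z'$ that minimizes $\|\operatorname{div}z+f^\circ/\mu-\operatorname{div}z'\|$, and put

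$$u=f^\circ-\mu(\operatorname{div}z'-\operatorname{div}z).$$

Then $u=0$ on $H$, and optimality gives the sign condition (3.1) for $z'$ and $u$ on the free edges.

Let $X$ now be the set where $u$ is smallest among the pixels labeled $+1$. Free edges leaving $X$ have $z'_{ij}=-1\le z_{ij}$, so $\sum_Xu_i\ge\sum_Xf^\circ_i>0$. Hence $u>0$ wherever $\chi=1$. Similarly, $u<0$ wherever $\chi=-1$. So (3.1) holds on every edge, and $\operatorname{div}z'$ is the next iterate.

Every point of $P$ has norm at most $4\sqrt N$. Lemma 3.1 therefore gives $K(f^\circ,\mu)\le\mu t_0$. ∎

### 4.3. Following the motion

Identify each node outside the root with its loop. On the root loop, let $y_0$ be one pixel that is not in a contact, and let $x_0$ be the remaining $m-1$ pixels. Each mass is then the number of pixels divided by $m$.

Regard the drifts $\varphi$ and the speeds $v(t)$ of Proposition 3.3 as images that vanish off $H$. Our input image is

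$$f=f^\circ+\varepsilon\varphi, \tag{4.2}$$

where $1/\varepsilon>6N$ is an integer multiple of $4$. Let $\tilde q$ be the iterate in Lemma 4.2, and define

$$p(t)=\tilde q+\int_0^t(\varphi-v(s))\,ds.$$

On $H$, the function $p$ does not depend on $\mu$.

**Lemma 4.3.** *Let $C=3N(t_0+2B)$. For every integer $\mu\ge1$ and every $k\ge0$, the iterates (3.2) for the image (4.2) satisfy*

$$\|q^{\mu t_0+k}-p(\varepsilon k/\mu)\|\le C\varepsilon. \tag{4.3}$$

*Moreover, $p(t)\in\partial J(f^\circ+\varepsilon v(t))$, where either one-sided value of $v$ may be used at a breakpoint.*

*Proof.* We first construct an edge field with divergence $p(t)$. On edges not contained in $H$, keep the standard field that represents $\tilde q$. On each of the five edges of a contact with load $s$, use $1-ms/5$.

By (3.5), these contact values give the correct total divergence on every loop other than the root loop. Distribute this divergence evenly by a field along a spanning path of the loop. There are at most three contacts, so this field has size at most $3m\cdot8R\eta<1$.

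On the root loop, put $a=1-ms_{y_0x_0}/2\in[0,1]$ on each of the two edges leaving $y_0$. This gives the correct divergence at $y_0$. Spread the two inflows evenly over the path $x_0$. The resulting values on its edges have size at most $1-2/(m-1)$. The contact on this path requires a further correction of size at most $24R^2\eta<2/(m-1)$. Again (3.5) gives the required divergence.

Now check (3.1) for $u=f^\circ+\varepsilon v(t)$. The image $u$ is constant on each node, and (3.6) gives the condition on edges between nodes. Free edges satisfy it because $\tilde q\in\partial J(f^\circ)$. On edges with different labels it follows from Lemma 4.2 and $|\varepsilon v_i|<1/(2N)$. This proves the second assertion.

Put $\theta_k=\varepsilon k/\mu$, and let $\bar v$ be the mean of $v$ on $[\theta_k,\theta_{k+1}]$. Then

$$p(\theta_k)+f/\mu=p(\theta_{k+1})+(f^\circ+\varepsilon\bar v)/\mu .$$

If this interval has no breakpoint in its interior, the projection of the right side is exactly $p(\theta_{k+1})$. On each of the at most $B$ other intervals, nonexpansiveness bounds the discrepancy by $\varepsilon\|\bar v-v(\theta_{k+1}-)\|/\mu\le6N\varepsilon$.

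Comparing the first $\mu t_0$ steps for $f$ and for $f^\circ$ gives $\|q^{\mu t_0}-\tilde q\|\le t_0\varepsilon\|\varphi\|\le3Nt_0\varepsilon$. The iteration is nonexpansive, so these errors add up to at most $C\varepsilon$. ∎

### 4.4. Main theorems

**Theorem 4.4.** *From a formula (3.7) one can compute in polynomial time a rational image $f$ with $N$ pixels and a positive integer $k$ such that, for every integer $\mu\ge1$:*

- *if the formula is false, then $K(f,\mu)\le\mu k$ and $t^*(f)\le k$;*
- *if the formula is true, then $K(f,\mu)>2^N\mu k$ and $t^*(f)>2^Nk$.*

*The promise problem of distinguishing $K(f,1)\le k$ from $K(f,1)>2^Nk$ is PSPACE-complete. Computing $u^k$ to within a given rational tolerance is PSPACE-hard. All numbers are given in binary.*

*Proof.* Take the circuit of Lemma 3.2 and its layout. The numbers $m$, $N$, and $D$ do not depend on the widths. Put $T=10\cdot2^n+D$, and give the output relay the width $w=2^{N+1}T+1$. Let $b$ be its parameter (3.11), and let

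$$\delta=\min\{\Delta(f^\circ),\ \Delta(\varphi),\ 1/(2N)\}.$$

Then $\Delta(f)\ge\varepsilon\delta$. Choose $\varepsilon$ in (4.2) so small that

$$2C\varepsilon<b,\qquad t_0+3+4C/\delta\le T/\varepsilon,$$

and set $k=2T/\varepsilon$. All these quantities, and the gray values of $f$, have polynomially many bits and are computable in polynomial time.

Suppose the formula is false. The output relay never closes, and all activity ends before time $T$. Hence $v(T)=\varphi$, and Lemma 4.3 gives $p(T)\in\partial J(f)$. By (4.3) and (3.4),

$$K(f,\mu)\le\mu(t_0+T/\varepsilon)+3+4\mu C/\delta\le\mu k.$$

By (3.3), $q(t)$ is constant for $t\ge k$.

Suppose the formula is true. The output relay is then closed throughout $[w-1,w]$. At a pixel of its node $y$, the function $p$ increases by $b$ during this interval. By (4.3), the dual iterates with indices

$$\mu\big(t_0+(w-1)/\varepsilon\big)\quad\text{and}\quad\mu\big(t_0+w/\varepsilon\big)$$

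differ at this pixel by at least $b-2C\varepsilon>0$. So $K(f,\mu)>\mu(w-1)/\varepsilon=2^N\mu k$. The difference persists as $\mu\to\infty$, which gives the bound on $t^*(f)$.

It remains to prove membership in PSPACE. Run (3.2) for $k$ steps with $\mu=1$, rounding after each step. Every projection is a convex quadratic program. Rounding errors at most add, so polynomially many bits determine $\|f-u^k\|$ to within $\Delta(f)/8$. This norm is zero if $K\le k$. By Lemma 3.1, it is at least $\Delta(f)/2$ if $K\ge k+2$. The two cases can thus be distinguished in polynomial space. The same gap shows that approximating $u^k$ is PSPACE-hard. ∎

**Theorem 4.5.** *For every $n\ge1$ there are an image with $O(1)$ rows and $O(n)$ columns, a pixel $i$, and levels $\alpha<\alpha'$ with the following property. For every integer $\mu\ge1$, the sequence $u_i^k$ falls below $\alpha$ and then rises above $\alpha'$ at least $2^n$ times. The same holds for $u_i(t)$. The gray values are rational, with a number of bits polynomial in $n$.*

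*Proof.* Use the third operation in (3.8) for every $j$. The output is $\{0,\dots,2^n-1\}$. The graph consists of $n$ identical cycles joined by paths of bounded length, since the stages differ only in their widths. It can be drawn in a strip of bounded height and length $O(n)$, with edges of bounded length. Lemma 4.1 gives the stated dimensions.

Give the output relay width $1$, let $b$ be its parameter (3.11), and let $i$ be a pixel of its node $y$. For $0\le l<2^n$, Proposition 3.3 gives

$$\varphi_i-v_i=b\ \text{ on }10l+D+[\tfrac14,\tfrac34],\qquad\varphi_i-v_i=0\ \text{ on }10l+D+[2,\tfrac52].$$

By (3.2) and (4.3), the means of $f_i-u_i^k$ over the corresponding ranges of indices are within $4C\varepsilon^2$ of $\varepsilon b$ and $0$, respectively. Choose $\varepsilon<b/(12C)$, and put

$$\alpha=f_i-\tfrac23\varepsilon b,\qquad\alpha'=f_i-\tfrac13\varepsilon b.$$

Each range then contains an iterate on the required side of its level. By (3.3), the same bounds hold for the time averages of the flow. ∎

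*Remark.* Theorem 4.5 uses no complexity assumption. Any method that visits every change of $u^k$ or $u(t)$ needs $2^{\Omega(N)}$ steps on these images, even if it skips all stagnant steps at no cost.

## 5. Extensions

### 5.1. Upper bounds and the number of gray levels

The images above contain exponentially small differences in gray value. The following elementary result shows that such differences cannot be avoided, and that the exponent in Theorem 4.5 has the right order.

**Theorem 5.1.** *The flow (1.3) has at most $4^N$ jumps. If $f$ takes values in $\{0,1,\dots,Q\}$, then it has at most $N^5Q^2$ jumps, and $K(f,\mu)\le3+16\mu\sqrt N$.*

*Proof.* The right-continuous version of $u(t)$ is piecewise constant, and it is the projection of $f$ onto the cone $\{u:q(t)\in\partial J(u)\}$ [2, 20]. By (3.1), a small constant of either sign can be added to $u(t)$ on any connected component of a level set without leaving this cone. The value of $u(t)$ on each such component is therefore the mean of $f$ there. So $u(t)$ is determined by the set of edges across which it is constant, and there are fewer than $4^N$ such sets.

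At a jump from $u^-$ to $u^+$, the image $u^-$ also lies in the cone. Hence

$$\|f-u^-\|^2\ge\|f-u^+\|^2+\|u^+-u^-\|^2.$$

No image can recur, which proves the first bound.

For integer data, distinct means differ by at least $N^{-2}$. Each jump then lowers the squared residual by at least $N^{-4}$, and its initial value is at most $NQ^2$. The bound on $K$ is (3.4) with $k=0$ and $\Delta(f)\ge1$. ∎

### 5.2. The continuous model

Regard the pixels as unit squares filling a rectangle, and replace $J$ by the anisotropic total variation $\int|\partial_1u|+|\partial_2u|$. On functions that are constant on each square, this functional equals $J$. For data of this form, the continuous ROF minimizer is again constant on each square [13, 17].

By induction, the continuous Bregman iterates coincide with (1.2). The statements about $K$ and $u^k$ in Theorems 4.4 and 4.5 therefore also hold for the continuous anisotropic model.

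## 6. Conclusion

A single anisotropic ROF problem is a tractable network problem. Repeatedly adding back its residual yields a process that can carry out any polynomial-space computation, with the program stored in the image. Explicit iterates and step counts of the kind found in [30] thus have no polynomial-time counterpart for two-dimensional anisotropic total variation, unless P = PSPACE.

The construction does not cover the isotropic total variation, and it relies on finely tuned gray values. We do not know whether independent noise of inverse polynomial size makes the expected number of jumps polynomial.
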